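\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Na}{\mathrm{Na}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\rl}{\mathrm{leak}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{The threshold of spontaneous excitability\\ in neurons with slow recovery and ion channel noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A type II neuron has no saddle, and hence no separatrix to serve as a threshold for noise induced firing. Computations for the Morris--Lecar model suggest that the threshold is the level of the quasipotential at which a caustic forms, and that likely action potentials pass through a single bottleneck. We prove this picture when the recovery rate $\delta$ is sufficiently small. We treat systems with one fast variable, any number of slow variables, noise in every variable, and a smooth nondegenerate limiting landscape. The action needed to fire is independent, up to $O(e^{-c/\delta})$, of where on the upstroke the spike is detected, and the most probable firing paths are exponentially close during initiation. The quasipotential is smooth up to a level at which a caustic forms at exactly one point. This level lies below the firing barrier by $\frac58\ell^2+O(\delta^3|\log\delta|)$, where $\ell$ is an explicit multiple of $\delta$. The constant $\frac58$ and the local shape of the well do not depend on the model. The results apply to both type I and type II Morris--Lecar neurons with an N-shaped nullcline and channel noise, for all but countably many ratios of the two noise strengths, away from the states in which all potassium channels are open or all are closed.
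\end{abstract}

\section{Introduction}
The Morris--Lecar (ML) equations \cite{ML} for the membrane voltage $v$ and the fraction $w$ of open potassium channels can be written as
\begin{equation}\label{ML}
\begin{aligned}
\dot v&=F(v,w)\equiv x_\infty(v)f_\Na(v)+wf_\K(v)+f_\rl(v)+I_\app,\\
\dot w&=\delta G(v,w)\equiv\delta\left[(1-w)a_\K(v)-wb_\K(v)\right].
\end{aligned}
\end{equation}
Here $f_i(v)=g_i(v_i-v)$ with $g_i>0$, $x_\infty$ is the mean fraction of open sodium channels, and $\delta$ is the rate of recovery. For subthreshold input there is a stable resting state $x_A$. Random channel gating occasionally drives the neuron away from rest and produces a spontaneous action potential. When the noise has small strength $\epsilon$, a state $x$ is visited with a frequency of exponential order $e^{-W(x)/\epsilon}$, where $W$ is the \emph{quasipotential}, and it is reached along a \emph{most probable path} (MPP) \cite{FW}.

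A theory of spontaneous firing needs a threshold. In a type I neuron the stable manifold of a saddle is the obvious candidate. A type II neuron has only one fixed point, and its responses vary continuously from small excursions to full spikes.

Newby, Bressloff and Keener \cite{NBK} and Newby \cite{Newby} proposed that the quasipotential itself supplies the threshold. In their computations $W$ is smooth up to a certain level, where a \emph{caustic} forms. This is a curve along which two MPPs arrive with equal action. They define the threshold as the level curve through the point where the caustic begins. They also observe that $W$ is almost constant on the region swept by action potentials, and that all MPPs to this region cross the threshold at nearly the same place, the \emph{bottleneck}. Newby concludes that one mechanism initiates spikes in both types of neuron. These findings are numerical. They leave open whether a caustic has to form, and why its first point should have anything to do with firing.

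Related work uses a repelling slow manifold as a quasithreshold and studies its crossing by computation and formal asymptotics \cite{Khovanov,Chen,Deeley}. B\"orner et al.\ \cite{Borner} found numerically that slow--fast systems with a saddle have a nearly flat quasipotential along the basin boundary, and related this to the saddle avoidance described in \cite{MS97}. That nongradient quasipotentials can have cusps and switching lines has long been known \cite{GT,DMS,MS96}. Their relation to folds of an unstable manifold in phase space is developed in \cite{DD,Fleurantin,Wiggins}. To our knowledge, no earlier theorem establishes the caustic of an excitable system, locates its lowest point, or compares that point with the firing barrier.

Our goal is to do these three things for small $\delta$. Under the hypotheses of Section~\ref{sec:model}, the bottleneck is a saddle point $x_B$ of a limiting landscape. It is not a fixed point of \eqref{ML}, and the slow drift through $x_B$ is what creates the caustic. There are a firing barrier $B_\delta$ and an explicit length $\ell$, proportional to $\delta$, such that near the bottleneck and below the barrier $W\approx B_\delta+\ell^2\cW$, where
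\begin{equation}\label{profile}
\cW(X,Y)=\min_{P>0}\{XP+\Psi(P,Y)\},\qquad \Psi(P,Y)=\tfrac12P^2+\tfrac12|Y+\ve\log P|^2 .
\end{equation}
Here $X$ and $Y$ are rescaled fast and slow coordinates, and $\ve$ is the unit vector along the slow drift. The lowest singular point of $\cW$ has height $-\frac58$. We prove that it corresponds to the lowest singular point of $W$, so that the threshold proposed in \cite{NBK,Newby} is
\[
\Theta_\delta=B_\delta-\tfrac58\ell^2+O(\delta^3|\log\delta|).
\]
The hypotheses do not mention any fixed point other than $x_A$, so the same result covers type I and type II neurons. All statements concern the infimum of the action over all paths. The limit $\epsilon\to0$ is taken first, and prefactors are not considered.

Section~\ref{sec:model} describes the model and the hypotheses. In Section~\ref{sec:mpp} we construct the relevant characteristics. Section~\ref{sec:results} contains the theorems on the caustic, on the bottleneck, and on the ML model. The supporting lemmas are proved in the appendices.

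\section{Stochastic model with slow recovery}\label{sec:model}
In the stochastic ML model \cite{KN,Newby}, each of $N$ sodium channels opens at rate $a_\Na(v)/\epsilon$ and closes at rate $1/\epsilon$. Each of $1/(\varphi\epsilon)$ potassium channels opens at rate $\delta a_\K(v)$ and closes at rate $\delta b_\K(v)$. The voltage obeys \eqref{ML} with $x_\infty=a_\Na/(1+a_\Na)$ replaced by the actual fraction of open sodium channels. The parameter $\varphi$ is the relative strength of potassium noise. We assume that the rates are positive analytic functions and that $a_\K/b_\K$ is increasing.

Write $x=(v,w)$ and $\vp=(p_v,p_w)$. The large deviation Hamiltonian derived in \cite{Newby} has the form
\begin{equation}\label{H}
\cH(x,\vp)=H(x,p_v)+\delta h(x,p_w).
\end{equation}
With $g=wf_\K+f_\rl+I_\app$, and with $\lambda_{\max}$ denoting the larger eigenvalue,
\begin{equation}\label{HML}
\begin{aligned}
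H(x,p)&=N\lambda_{\max}\begin{pmatrix}pg/N-a_\Na&a_\Na\\1&p(g+f_\Na)/N-1\end{pmatrix},\\
h(x,q)&=\varphi^{-1}\left[(1-w)a_\K(e^{\varphi q}-1)+wb_\K(e^{-\varphi q}-1)\right].
\end{aligned}
\end{equation}

More generally, we allow any smooth Hamiltonian \eqref{H} on an open set of states in $\mathbb R\times\mathbb R^m$, provided that $H$ and $h$ vanish at zero momentum and have positive definite Hessians in their momenta. This includes diffusions with independent noises of variance of order $\epsilon$ in $v$ and $\epsilon\delta$ in $w$. The deterministic system is $\dot v=F$, $\dot w=\delta G$, with $F=\partial_pH(x,0)$ and $G=\nabla_qh(x,0)$.

The \emph{action} of an absolutely continuous path is $\int L(x,\dot x)\,dt$, where $L(x,\dot x)=\sup_\vp\{\vp\cdot\dot x-\cH(x,\vp)\}\in[0,\infty]$. We define $W(x)$ as the infimum of the action over paths from $x_A$ to $x$ of any duration. An MPP is a path that attains it, starting at time $-\infty$ if necessary. A point is \emph{singular} if $W$ is not $C^\infty$ on any neighborhood of it.

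\subsection{The limiting landscape}
For small $\delta$ a fluctuation first moves $w$ slowly along the resting branch of the $v$-nullcline, and then moves $v$ quickly at fixed $w$. The sum of the two costs is a function $V$. Optimizing such a sum over a slow coordinate is a familiar device in reaction rate theory \cite{BBZ}. We assume that $V$ is smooth on an open set $O$ of states and has the following properties.
\begin{enumerate}
\item[(H1)] The quotient $H(x,p)/p$, extended smoothly to $p=0$, vanishes at $p=V_v(x)$.
\item[(H2)] $V$ has a nondegenerate minimum $x_A$ with $V(x_A)=0$, and a nondegenerate saddle $x_B=(v_B,w_B)$ of index one with $V_{vv}(x_B)<0$. Let $B=V(x_B)$, and let the \emph{well} $\Omega$ be the component of $\{V<B\}$ containing $x_A$. Then $\overline\Omega$ is a compact subset of $O$, and the critical points of $V$ in it are exactly $x_A$ and $x_B$.
\item[(H3)] There is a smooth graph $v=v_-(w)$ in $O$, over an open set, on which $V_v=0<V_{vv}$ and $h(x,\nabla_wV)=0$. It contains every zero of $V_v$ in $\overline\Omega$ except $x_B$.
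\item[(H4)] $G(x_B)\ne0$.
\end{enumerate}
For the ML model $V$ is given by quadratures; see Section~\ref{sec:ML}.

By (H1) and strict convexity,
\begin{equation}\label{factor}
H(x,p)=p\,(p-V_v(x))\,D(x,p),\qquad D>0,
\end{equation}
so $F=-D(x,0)V_v$. Thus $x_B$ lies on a repelling branch $v=v_0(w)$ of the nullcline. The frozen flow $\dot v=F$, $\dot w=0$ carries $\overline\Omega\setminus\{x_B\}$ to the graph of $v_-$. Hence $\Omega$ lies on only one side of $x_B$ locally, and we orient $v$ so that $v_-(w_B)<v_B$. The frozen orbit that leaves $x_B$ toward larger $v$ is the \emph{upstroke}.

Set $U(w)=V(v_-(w),w)$ and $\Phi(w)=V(v_0(w),w)$. By (H2), $Z=\nabla^2\Phi(w_B)$ is positive definite. With everything evaluated at $x_B$, define
\begin{equation}\label{ell}
\ell=\frac{\delta\sqrt{G^TZG}}{F_v},\qquad \ve=\frac{Z^{1/2}G}{|Z^{1/2}G|},\qquad
\mathsf A(v,w)=\left(\sqrt{-V_{vv}}\,(v-\nabla v_0\cdot w),\ Z^{1/2}w\right).
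\end{equation}
Throughout, $\delta$ is sufficiently small, and $c$ and $C$ are positive constants independent of $\delta$.

\section{Most probable paths}\label{sec:mpp}
Lower bounds on the action come from subsolutions, as in weak KAM theory \cite{FS}. If $u$ is locally Lipschitz and $\cH(x,\nabla u)\le0$ almost everywhere, then every path in its domain satisfies
\begin{equation}\label{sub}
\int_s^tL(x,\dot x)\,dt'\ge u(x(t))-u(x(s)).
\end{equation}
For smooth $u$ this follows from the definition of $L$. The general case follows by mollifying $u$ and using the convexity of $\cH$.

Upper bounds come from characteristics, the orbits of the Hamiltonian flow. Lemma~\ref{lem:outer} shows that $(x_A,0)$ is a hyperbolic fixed point of this flow. Let $\Lambda\subset\{\cH=0\}$ be its unstable manifold and let $\pi(x,\vp)=x$. For $\zeta\in\Lambda$ let $S(\zeta)=\int\vp\cdot\dot x\,dt$ be the action of the orbit ending at $\zeta$. Then
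\begin{equation}\label{S}
dS=\vp\cdot dx\quad\text{on }\Lambda,\qquad W(\pi\zeta)\le S(\zeta).
\end{equation}
By strict convexity $\dot S>0$ except at the fixed point.

\subsection{WKB approximation in the well}
Fix a small neighborhood, in the graph of $v_-$, of the part of that graph lying in $\overline\Omega$. Let $O_1$ be the open set of points that the frozen flow carries to it within $O$. Then $O_1$ contains $\overline\Omega\setminus\{x_B\}$, as well as all points near $x_B$ with $v<v_0(w)$.

\begin{lemma}\label{lem:outer}
The point $(x_A,0)$ is a hyperbolic fixed point. Over a neighborhood of any compact subset of $O_1$, the manifold $\Lambda$ contains the graph of $\nabla V_\delta$ for a smooth function $V_\delta$, and $S=V_\delta$ on this graph. The function $V_\delta(x)$ has any prescribed number of derivatives in $(x,\delta)$ up to $\delta=0$, and $V_0=V$. The backward flow on the graph is Lipschitz, uniformly in time and in $\delta$.
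\end{lemma}

Fix $\theta\in(0,B)$. Apply \eqref{sub} to the function equal to $\min\{V_\delta,\theta\}$ in the well and to $\theta$ near its boundary and outside. Together with \eqref{S}, this shows that $W=V_\delta$ on any compact subset of $\Omega$, and that the low sublevel sets of $W$ are those of $V_\delta$. To go closer to the barrier we use the next lemma. Both lemmas are proved in Appendix~\ref{app:outer}.

\begin{lemma}\label{lem:min}
Suppose that $\cH$ is superlinear in $\vp$, let $\theta>0$, and set
$\cK=\{\zeta\in\Lambda:S(\zeta)=W(\pi\zeta)\le\theta\}$.
Then $\cK$ is backward invariant. If $\cK$ is compact in $\Lambda$, then $\pi\cK$ contains $\{W<\theta\}$.
\end{lemma}

\subsection{Approximation near the bottleneck}\label{sec:inner}
Use the coordinates $(\xi,y)=\mathsf A(x-x_B)$, with conjugate momenta $(p,q)$. Then $V=B-\frac12\xi^2+\frac12|y|^2$ up to cubic terms. Divide $\cH$ by $F_v(x_B)$, which rescales time and leaves $W$ unchanged. A shift of $\xi$ by a multiple of $\ell$ removes the term proportional to $\ell p$, and \eqref{factor} gives
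\begin{equation}\label{quad}
\cH=p(p+\xi)+\ell\,\ve\cdot q+O(|(\xi,y,p,q,\ell)|^3).
\end{equation}

For the following construction only, multiply $h$ by a cutoff $\chi(w)$ that equals one near $w_B$ and has small support. The deterministic system then has an invariant repelling slow manifold $\cN=\{\xi=\xi_\cN(y)\}$, whose orbits stay near $x_B$ for all time.

At $\delta=0$ the Hamiltonian flow has the normally hyperbolic manifold of fixed points $\{v=v_0(w),\,p=0\}$. Its perturbation $\cM$ contains $\cN\times\{0\}$, by Fenichel's theorem (stated in Appendix~\ref{app:outer}). Use $(y,q)$ as coordinates on $\cM$, and straighten the stable and unstable fibers of $\cM$. This gives coordinates $(a,b,z)$, with $z=(\tilde y,\eta)$, in which
\begin{equation}\label{normal}
\dot a=-\alpha a,\qquad \dot b=\beta b,\qquad \dot z=\ell f(z,\ell)+ab\,\tilde f .
\end{equation}
Here $\alpha,\beta,\tilde f$ are functions of $(a,b,z,\ell)$ with as many derivatives as we need. The rates $\alpha$ and $\beta$ equal one at the origin and lie between $\frac12$ and $2$. By \eqref{quad} we may arrange that $(a,b,\tilde y,\eta)=(p,\xi+p,y,q)$ up to quadratic terms in $(\xi,y,p,q,\ell)$. The set $\cN\times\{0\}$ is $\{a=b=0,\,\eta=0\}$.

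Orbits in $\{b=0,\,\eta=0\}$ converge to $\cN\times\{0\}$, so $\cH=0$ on this set. It is a graph over $x$. Let $E(x)=\int_0^\infty\vp\cdot\dot x\,dt$ along the orbit that starts over $x$. Along these orbits momenta decay like $e^{-t/2}$, while tangent vectors grow at most like $e^{C\delta t}$. The first variation of $E$ therefore has no boundary term at infinity, and the graph is $\vp=-\nabla E$. Where $\chi=1$ we have
\begin{equation}\label{E}
\cH(x,-\nabla E)=0,\qquad E=0\text{ and }\nabla E=0\text{ on }\cN,\qquad E|_{\delta=0}=\Phi-V.
\end{equation}
The last identity holds because, at $\delta=0$, the graph of $\nabla(V-\Phi)$ is invariant and flows to $\cN\times\{0\}$. In particular $E$ is comparable to $(\xi-\xi_\cN)^2$ and to $E_\xi^2$.

Similarly, at $\delta=0$ the graph of $\nabla V$ is $\{b=0,\ \eta=\nabla_y\Phi(\tilde y)\}$. Fix a small $a_0>0$. By Lemma~\ref{lem:outer}, $\Lambda$ meets $\{a=a_0\}$ in a manifold
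\[
b=b_0(\eta,\ell),\qquad \tilde y=\eta+O(|\eta|^2+\ell),\qquad b_0(\eta,0)=0 .
\]
On this section $\partial_b\cH\ne0$, and $\cH$ vanishes both on $\Lambda$ and on $\{b=0,\,\eta=0\}$. Hence $b_0(0,\ell)=0$ as well, and
\begin{equation}\label{b0}
b_0(\eta,\ell)=\ell\,\eta\cdot b_1(\eta,\ell)
\end{equation}
with $b_1$ differentiable as often as we need.

Let $\gamma(t)$ be the orbit in $\Lambda$ that crosses the section at $t=0$ with $\eta=0$. It connects the resting state to $\cN$. We define the \emph{firing barrier} as its total action,
\begin{equation}\label{Bdelta}
B_\delta=S(\gamma(t))+E(\pi\gamma(t))=B+O(\delta).
\end{equation}
Every piece of orbit that we use below as a characteristic lies where the cutoff has no effect, and so is a characteristic of the original system.

Let $T(a)$ be the time at which $\gamma$ has first coordinate $a$, and let $\bar x(a)\in\cN$ be the base point of its stable fiber at that time. Let $\zeta(a,\eta)\in\Lambda$ be the point reached at time $T(a)$ by the orbit that leaves the section with parameter $\eta$. The next lemma, proved in Appendix~\ref{app:scale}, describes $\Lambda$ on every scale between $\ell$ and order one.

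\begin{lemma}\label{lem:scale}
Fix $R>1$. Let $\ell\le\sigma$, with $\sigma$ small, and set $\nu=\ell/\sigma$. In the coordinates $(\xi,y;p,q)$,
\begin{align}
\sigma^{-1}\left[\zeta(\sigma P,\sigma Q)-(\bar x(\sigma),0)\right]&=\left(-P-\nu\,\frac{\ve\cdot Q}{P},\ Q-\nu\ve\log P;\ P,\ Q\right)+O(\sigma|\log\sigma|),\label{chart}\\
\sigma^{-2}\left[S(\zeta(\sigma P,\sigma Q))-B_\delta\right]&=-\tfrac12P^2-\nu\,\ve\cdot Q+\tfrac12|Q|^2+O(\sigma|\log\sigma|).\label{chartS}
\end{align}
The errors are measured in $C^6$ on $\{1/R\le P\le R,\ |Q|\le R\}$ and are uniform in $\nu$.
\end{lemma}

Finally, for small $r>0$ define the \emph{gate} $\Gamma_r=\{\xi=-r,\ |y|\le2r\}$. It cuts off the tip of $\Omega$ at $x_B$. Let $\cV_r$ be the closed part of the component of $\{V\le B+\kappa\}$ that lies on the $x_A$ side of the gate. We take $\kappa>0$ small, depending on $r$. Since $\nabla V\neq0$ on $\partial\Omega\setminus\{x_B\}$, the set $\cV_r$ is a compact subset of $O_1$ close to $\overline\Omega$, with boundary in $\Gamma_r\cup\{V=B+\kappa\}$. By \eqref{sub}, a path from $x_A$ with action below $B+\kappa/2$ can first leave $\cV_r$ only through the gate.

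\section{Results}\label{sec:results}
\subsection{The caustic formation point}
Let $x_\delta=\bar x(\ell)$, so that $x_\delta=x_B+O(\delta|\log\delta|)$. Define the rescaled coordinates $(X,Y)=\mathsf A(x-x_\delta)/\ell$.

\begin{theorem}\label{thm:cusp}
Assume {\rm(H1)--(H4)} and fix $\mu\in(0,\frac58)$. The following hold for sufficiently small $\delta$.
\begin{enumerate}
\item[(i)] The minimum $\Theta_\delta$ of $W$ over all singular points is attained at exactly one point. This point has coordinates
\[
(X,Y)=\left(-2\sqrt2,\ \tfrac12(3+\log2)\,\ve\right)+O(\delta|\log\delta|),
\]
and
\[
\Theta_\delta=B_\delta-\tfrac58\ell^2+O(\delta^3|\log\delta|).
\]
\item[(ii)] The singular points in $\{W<B_\delta-\mu\ell^2\}$ lie within $O(\delta)$ of $x_\delta$. They form a hypersurface with an edge (for $m=1$, an arc with an endpoint), and the point in {\rm(i)} is on the edge. Off the edge, two MPPs arrive at each singular point and $\nabla W$ jumps.
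\item[(iii)] As $\delta\to0$, $\ell^{-2}\min\{W-B_\delta,0\}\to\min\{\cW,0\}$ locally uniformly in $(X,Y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\theta=B_\delta-\mu\ell^2$. Add to $\cH$ a smooth, nonnegative, convex, superlinear function of $\vp$ that vanishes on a ball containing the momenta of the characteristics constructed in Section~\ref{sec:mpp}. This can only lower $W$. We will show that the lowered function, wherever it is below $\theta$, is attained by one of those characteristics. It then agrees there with the original $W$. So we may assume that $\cH$ is superlinear.

\emph{Step 1: a generating function.} Take $\sigma=\ell$ in Lemma~\ref{lem:scale}. By \eqref{chart}, this piece of $\Lambda$ can be parameterized by $Y$ and the rescaled momentum $p/\ell$, which we now call $P$, over any fixed compact set with $P>0$. Put $\Psi_\delta(P,Y)=\ell^{-2}(S-B_\delta)-XP$. Then \eqref{S} gives $X=-\partial_P\Psi_\delta$. Equations \eqref{chart} and \eqref{chartS} give
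\begin{equation}\label{Psi}
\Psi_\delta=\Psi+O(\delta|\log\delta|)\quad\text{in }C^6.
\end{equation}
The points of this piece over $(X,Y)$ thus correspond to the critical points of $P\mapsto XP+\Psi_\delta$, and their rescaled actions are the critical values.

Given a bounded window of $(X,Y)$, take a compact interval $J\subset(0,\infty)$ so large that $X+\partial_P\Psi$ is negative at its left end and positive at its right end. Define $\cW_\delta=\min_{P\in J}\{XP+\Psi_\delta\}$. The minimum is interior, so on the window
\begin{equation}\label{upper}
W\le B_\delta+\ell^2\cW_\delta .
\end{equation}
For large $J$ we also have $\cW_\delta\to\cW$ uniformly there.

\emph{Step 2: trapping the minimizing characteristics.} For $r$ small and $R$ large, both fixed, let
\[
\cT=\{\zeta(a,\eta):\ \ell/R\le a\le2r,\ |\eta|\le3\max(a,\ell)\}.
\]
The part of $\cT$ with $a\ge r/2$ is reached from the section in bounded time, so it lies on the graph of $\nabla V_\delta$. By \eqref{chart}, its projection covers $\Gamma_r$. Let $\cK$ be as in Lemma~\ref{lem:min}. An orbit in $\cK$ stays on the graph of $\nabla V_\delta$ over $\cV_r$ until it reaches the gate, where it is in $\cT$. From then on the parameter $\eta$ is constant and $a$ decreases. We claim that the orbit leaves $\cK$ before it can leave $\cT$.

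On the side $|\eta|=3\sigma$, where $\sigma=\max(a,\ell)$, we have $P\le1$ and $|Q|=3$. The main term of \eqref{chartS} is at least $-\frac12-3+\frac92=1$, so $S>B_\delta$.

On the end $a=\ell/R$, take $\sigma=\ell$. For large $R$, the inequality $S\le\theta$ forces $\ve\cdot Q\ge\mu/2$. Up to $o(1)$, we then have $X\le-R\mu/2$ and $|Y|\le3+\log R$. Testing \eqref{profile} with $P=1$ gives $\cW<-2$ when $R$ is large. But $S\ge B_\delta-\ell^2$ by \eqref{chartS}, so $W<S$ by \eqref{upper}. This proves the claim.

Hence $\cK$ lies in the union of $\cT$ and the graph over $\cV_r$. It is closed, hence compact, and Lemma~\ref{lem:min} applies. By compactness, $W$ is smooth near any $x\in\{W<\theta\}$ over which $\cK$ has a single point, provided $\pi|_\Lambda$ is a local diffeomorphism at that point.

\emph{Step 3: no singularities outside a bounded window.} Let $x=\pi\zeta(a,\eta)$ with $\zeta(a,\eta)\in\cT$, and put $d(x)=\xi_\cN(y)-\xi$. By \eqref{chart},
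\[
|d-a|\le3\ell+a/10\quad\text{if }a\ge\ell,\qquad |d|\le C\ell\quad\text{if }a\le\ell .
\]
Suppose that $d(x)>R'\ell$, with $R'$ large. Then the values of $a$ at all points of $\cT$ over $x$ are within a factor of two of each other. These points lie in a single chart \eqref{chart}, with $\frac12\le P\le2$, $|Q|\le6$ and $\nu\le2/R'$. On this convex set the projection is $C^1$ close to $(P,Q)\mapsto(-P,Q)$, so it is an embedding. If $x$ is also in $\cV_r$, then $a\ge r/2$, and the point of $\cT$ over $x$ is the one on the graph of $\nabla V_\delta$.

It follows that $W$ is smooth on $\{W<\theta\}$, except possibly at points of $\pi\cT$ with $d\le R'\ell$. These have $a\le C\ell$ and lie in a bounded window of $(X,Y)$. Conversely, every point of $\cK$ over a bounded window has $\ell/R\le a\le C\ell$ and $|\eta|\le C\ell$. It therefore belongs to the piece in Step~1 when $J$ is large. With \eqref{upper}, this gives
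\begin{equation}\label{exact}
\min\{W,\theta\}=\min\{B_\delta+\ell^2\cW_\delta,\theta\}
\end{equation}
on every bounded window. Since $\mu$ is arbitrary, (iii) follows.

\emph{Step 4: the singularities of $\cW_\delta$.} Write $Y=Y_1\ve+Y_\perp$ with $Y_\perp\perp\ve$. Fix a large ball of $Y$, and then take the range of $X$ and the interval $J$ large. We have
\[
P^2\,\partial_P^2\Psi=P^2-\log P+1-Y_1 .
\]
This is uniformly convex in $P$, with minimum value $\frac12(3+\log2)-Y_1$ at $P=1/\sqrt2$. By \eqref{Psi} and the implicit function theorem, the minimum in $P$ of $P^2\partial_P^2\Psi_\delta$ changes sign exactly on a graph
\[
Y_1=Y_c(Y_\perp)=\tfrac12(3+\log2)+O(\delta|\log\delta|).
\]

For $Y_1<Y_c$ the function $\Psi_\delta$ has positive second derivative in $P$, so $\cW_\delta$ is smooth. For $Y_1=Y_c$ the minimizer is unique, and it is nondegenerate except at one value $X=X_c(Y)$. For $Y_1>Y_c$ the function $\Psi_\delta$ is concave on exactly one interval. Then $XP+\Psi_\delta$ has two local minima $P_1<P_2$ for an open interval of $X$. The difference of their values has $X$-derivative $P_2-P_1>0$, and has opposite signs at the ends of that interval. So the two values agree at exactly one $X=X_c(Y)$. There $\partial_X\cW_\delta$ jumps from $P_2$ to $P_1$, and elsewhere $\cW_\delta$ is smooth. The singular set is thus $\{X=X_c(Y),\ Y_1\ge Y_c\}$, with $X_c$ continuous, and smooth for $Y_1>Y_c$.

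Let $\cW_c(Y)=\cW_\delta(X_c(Y),Y)$, and let $Q_i=\partial_{Y_1}\Psi_\delta(P_i,Y)$. For $i=1,2$ we have $\partial_{Y_1}\cW_c=P_i\,\partial_{Y_1}X_c+Q_i$. Therefore
\[
\left(\frac1{P_1}-\frac1{P_2}\right)\partial_{Y_1}\cW_c=\frac{Q_1}{P_1}-\frac{Q_2}{P_2}.
\]
The identity $P^{-1}\partial_{Y_1}\Psi=\partial_P\Psi-P$ holds for $\Psi_\delta$ up to an error that is $o(1)$ in $C^1$. Also $\partial_P\Psi_\delta=-X_c$ at both $P_1$ and $P_2$. The right side is therefore $(P_2-P_1)(1+o(1))$, and
\[
\partial_{Y_1}\cW_c=P_1P_2(1+o(1))>0 .
\]
So the lowest singular point is on the edge $Y_1=Y_c$.

For the limit $\Psi$, the edge has $P=1/\sqrt2$, $Y_1+\log P=\frac32$ and $X=-2\sqrt2$. The value there is
\[
-2+\tfrac14+\tfrac98+\tfrac12|Y_\perp|^2=-\tfrac58+\tfrac12|Y_\perp|^2 .
\]
For $\Psi_\delta$ this function of $Y_\perp$ changes by $O(\delta|\log\delta|)$ in $C^2$, so it has a unique minimizer, which is $O(\delta|\log\delta|)$. Since $\mu<\frac58$, statements (i) and (ii) follow from \eqref{exact} and Step~3.
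\end{proof}

\subsection{The bottleneck}
We now show that $B_\delta$ is the cost of firing, and that every nearly optimal way to fire passes close to $\gamma$.

\begin{theorem}\label{thm:neck}
Assume {\rm(H1)--(H4)}. Let $\cU$ be a neighborhood of $\overline\Omega$, and let $\mathcal A$ be an open set that is disjoint from $\cU$ and meets the upstroke. For each sufficiently small $r>0$ there are $c,C>0$ such that the following hold for small $\delta$.
\begin{enumerate}
\item[(i)] $W\ge B_\delta-e^{-c/\delta}$ outside $\cU$, and $|\inf_{\mathcal A}W-B_\delta|\le e^{-c/\delta}$.
\item[(ii)] A path from $x_A$ that leaves $\cU$ with action $I\le B_\delta+c$ meets the gate $\Gamma_r$ within distance
\[
C\,(I-B_\delta+e^{-c/\delta})^{1/2}
\]
of the point where $\pi\gamma$ crosses it. If the path is an MPP, then its whole history up to the gate is within this distance of $\pi\gamma$.
\end{enumerate}
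\end{theorem}

\begin{proof}
We build a global subsolution. For small $\rho$, let
\[
\Pi=\{|y|\le\rho,\ -4\rho\le\xi\le\xi_\cN(y)\}.
\]
Take $r\le\rho/4$, and arrange that $\Pi\cup\cV_r\subset\cU$. On the gate, $V_\delta+E$ is $C^2$ close to $\Phi$. Its gradient vanishes at the point $y_\gamma$ where $\pi\gamma$ crosses, because $\nabla V_\delta=-\nabla E$ there. By \eqref{Bdelta},
\begin{equation}\label{gate}
V_\delta+E\ge B_\delta+\tfrac14|y-y_\gamma|^2\quad\text{on }\Gamma_r .
\end{equation}

The function $s\mapsto\cH(x,-s\nabla E)$ vanishes at $s=0$ and $s=1$, and its second derivative is at least $cE$. Hence
\begin{equation}\label{strict}
\cH(x,-s\nabla E)\le-cs(1-s)E\qquad(x\in\Pi,\ 0\le s\le1).
\end{equation}
This slack lets us switch $E$ off exponentially fast in $y$. Let $\omega$ solve
\[
\omega'=-\min\{4/\rho,\ c_1\omega(1-\omega)/\delta\},\qquad\omega(3\rho/4)=\tfrac12,
\]
where $c_1$ is a small constant. Then $1-\omega(\rho/2)\le\iota$ and $\omega(\rho)\le\iota$, with $\iota=e^{-c_2/\delta}$ for some $c_2>0$. On $\Pi$ define
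\[
u_1=B_\delta-\iota-\omega(|y|)\,\psi(E),\qquad\psi(E)=\min\{E,\tfrac12(E+\rho^2)\}.
\]
Almost everywhere $\nabla u_1=-s\nabla E-\psi\nabla\omega$, with $\omega/2\le s\le\omega$. The second term is bounded and changes only $p_w$. By \eqref{H} it changes $\cH$ by at most $C\delta E|\omega'|$. So \eqref{strict} gives
\[
\cH(x,\nabla u_1)\le(-c/2+Cc_1)\,\omega(1-\omega)E\le0 .
\]

Let $u=\min\{V_\delta,u_1,B_\delta-2\iota\}$, where $V_\delta$ is included only on $\cV_r$ and $u_1$ only on $\Pi$. On the boundary of its domain, each of these two functions is at least as large as another competitor:
\begin{itemize}
\item On $\partial\cV_r\setminus\Gamma_r$ we have $V_\delta>B_\delta$.
\item On $\Gamma_r$ we have $V_\delta\ge B_\delta-E\ge u_1$, by \eqref{gate} and because $\psi(E)=E$ and $\omega\ge1-\iota$ there.
\item On the faces $\xi=\xi_\cN$ and $|y|=\rho$ of $\Pi$ we have $u_1\ge B_\delta-2\iota$.
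\item The face $\xi=-4\rho$ lies in the interior of $\cV_r$, and there $u_1\ge B-5\rho^2>B-7\rho^2\ge V_\delta$.
\end{itemize}
Thus $u$ is a Lipschitz subsolution on the whole state space. It vanishes at $x_A$ and equals $B_\delta-2\iota$ outside $\cU$. By \eqref{sub}, $W\ge u$, which is the lower bound in (i).

A path as in (ii) first leaves $\cV_r$ at a point $x_1$ of the gate. Its action up to then is at least $V_\delta(x_1)$. Its remaining action is at least $B_\delta-2\iota-u(x_1)\ge E(x_1)-2\iota$. The distance bound follows from \eqref{gate}. If the path is an MPP, its action up to $x_1$ is $W(x_1)\le V_\delta(x_1)$. Then \eqref{sub} is an equality for $V_\delta$, so $\dot x=\nabla_\vp\cH(x,\nabla V_\delta)$. The Lipschitz bound in Lemma~\ref{lem:outer} completes (ii).

It remains to prove the upper bound. Let $x(t)$ and $x'(t)$ be deterministic solutions that start near $x_B$ at an exponentially small distance from each other. The velocity of $(1-t)x(t)+tx'(t)$, $0\le t\le1$, differs from the drift by $O(|x(0)-x'(0)|)$. Therefore
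\begin{equation}\label{hop}
W(x'(t))\le W(x(0))+C\delta^{-1}|x(0)-x'(0)|^2\qquad(t\ge1).
\end{equation}
For a small fixed $\tau$, take $x(0)=\pi\gamma(\tau/\delta)$. Up to this time the orbit $\gamma$ has not felt the cutoff, so $W(x(0))\le B_\delta$. Moreover $x(0)$ is within $Ce^{-\tau/2\delta}$ of $\cN$. Choose $x'(0)$ with the same $y$ and with $\xi-\xi_\cN=e^{-\tau/2\delta}$. Along $x'(t)$ this difference grows at rate at least $\frac12$, and it reaches a fixed small size within time $\tau/\delta$. Meanwhile $w-w_B=O(\tau)$. If $\tau$ is small, $x'(t)$ then follows the upstroke into $\mathcal A$, and \eqref{hop} completes the proof.
\end{proof}

\subsection{Type I and type II excitability}\label{sec:ML}
We return to the Hamiltonian \eqref{HML}, on $v_\K<v<v_\Na$ and $0\le w\le1$. We assume the usual excitable phase plane:
\begin{enumerate}
\item[(M1)] $v_\K<v_\rl+I_\app/g_\rl<v_\Na$.
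\item[(M2)] The $v$-nullcline, as a graph over $(v_\K,v_\Na)$, has exactly two critical points: a local minimum of height $w_1$ followed by a local maximum of height $w_2$. Its three branches are $v_-(w)<v_0(w)<v_+(w)$.
\item[(M3)] There is a fixed point $x_A$ on the branch $v_-$, at a height $w_A<w_2$.
\end{enumerate}
There may or may not be other fixed points. Where $g<0<g+f_\Na$ and $w>w_1$, define
\begin{equation}\label{VML}
\begin{gathered}
V(v,w)=U(w)+\int_{v_-(w)}^vp_*(v',w)\,dv',\qquad p_*=N\left(\frac{a_\Na}{g}+\frac1{g+f_\Na}\right),\\
U(w)=\frac1\varphi\int_{w_A}^w\log\frac{s\,b_\K(v_-(s))}{(1-s)\,a_\K(v_-(s))}\,ds .
\end{gathered}
\end{equation}
Then $\Phi=U+\Delta$, where $\Delta(w)=\int_{v_-}^{v_0}p_*\,dv$ is the barrier at frozen $w$.

Let $w^*$ be the height of the lowest fixed point on the middle branch, or $w_2$ if there is none. The region swept by trajectories that leave the middle branch above the bottleneck is
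\[
\mathcal R=\{w_B<w<w^*,\ v_-(w)<v<v_+(w)\}.
\]

\begin{theorem}\label{thm:ML}
Assume {\rm(M1)--(M3)} and let $N\ge1$. For all $\varphi>0$ outside a countable set, $\Phi$ has a unique minimizer $w_B$. It is nondegenerate, and $\max\{w_1,0\}<w_B<w_A$. For such $\varphi$ and sufficiently small $\delta$, the following hold.
\begin{enumerate}
\item[(i)] The conclusions of Theorems~\ref{thm:cusp} and~\ref{thm:neck} are valid, with
\[
x_B=(v_0(w_B),w_B),\qquad B=\min(U+\Delta),\qquad \ell=\frac{\delta\,G(x_B)\sqrt{\Phi''(w_B)}}{F_v(x_B)} .
\]
If $\overline\Omega$ touches $w=0$ or $w=1$, then Theorem~\ref{thm:cusp} refers to the singular points in any fixed strip $w'<w<w''$ with $0<w'<w_B$ and $w_A<w''<1$.
\item[(ii)] On compact subsets of $\mathcal R\setminus\overline\Omega$ we have $W=B_\delta+O(e^{-c/\delta})$. On a neighborhood of any compact subset of $\mathcal R\cap\partial\Omega$ we have $W=\min\{V_\delta,B_\delta\}+O(e^{-c/\delta})$.
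\item[(iii)] If the nullclines cross transversally on the middle branch at height $w^*<w_2$, the crossing is a saddle $x_S$, and $W(x_S)=B_\delta+O(e^{-c/\delta})$. In particular the caustic forms strictly below the level of the saddle.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement about $\Phi$ and part (i) are proved in Appendix~\ref{app:ML}. The lower bounds in (ii) and (iii) follow from the inequality $W\ge u$ in the proof of Theorem~\ref{thm:neck}, with $\Pi$ so small that it misses the set in question.

For the upper bound, start in a compact subset of $\mathcal R$ and run \eqref{ML} backward. The middle branch is attracting in reverse time, and $G>0$ on it below $w^*$. So the orbit approaches this branch and follows it downward. Choose $\tau$ small. Before the orbit descends to the height of $\pi\gamma(\tau/\delta)$, it spends a time of order $1/\delta$ in the region where $\chi=1$, contracting toward $\cN$. At that height it is therefore exponentially close to $\pi\gamma(\tau/\delta)$. Now \eqref{hop} gives $W\le B_\delta+e^{-c/\delta}$ on the compact set. Together with $W\le V_\delta$, this proves (ii).

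In (iii), $G$ changes sign from positive to negative along the middle branch at $w^*$. So $x_S$ is a saddle whose stable manifold follows that branch through a fixed compact subset of $\mathcal R$. Following the stable manifold costs nothing, and the final step to $x_S$ costs arbitrarily little. The upper bound follows.
\end{proof}

\section{Discussion}
Under our hypotheses, slow recovery gives a neuron a well defined firing barrier whether or not it has a saddle. The barrier is the action of one characteristic, which joins the resting state to the repelling slow manifold. It is unambiguous up to an exponentially small error. A type I neuron is excited along the same characteristic. Its saddle lies a distance of order one downstream of the bottleneck and contributes only exponentially little to the action. This gives a precise form to the common mechanism proposed in \cite{Newby}, and it establishes for the ML model the kind of plateau computed in \cite{Borner}.

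The threshold defined by the caustic is close to the firing barrier, but the two are not equal. In \eqref{chartS} the term $-\nu\,\ve\cdot Q$ favors characteristics that pass slightly downstream of $\gamma$. These turn back before reaching the slow manifold and meet characteristics that are still climbing. The first meeting occurs $\frac58\ell^2$ below the barrier. At the level of exponential rates, leaving the region $\{W<\Theta_\delta\}$ is therefore more frequent than firing by a factor of about $\exp(5\ell^2/8\epsilon)$. This is consistent with the suggestion in \cite{Newby} that the exit time from the well is a lower bound on the firing time.

Both channel species always contribute. Since $w_B$ is an interior minimizer, $B$ is strictly less than the barrier $\Delta(w_A)$ obtained by freezing the potassium channels. When $w_1>0$, it is also strictly less than the cost $U(w_1)$ of reaching the fold by potassium fluctuations alone. The failure of the frozen approximation reported in \cite{NBK} thus persists as $\delta\to0$ at fixed $\varphi$.

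Several questions remain. We have not estimated how small $\delta$ must be, so the theorems do not certify a particular parameter set. Above the level $B_\delta-\mu\ell^2$, the continuation of the caustic around the well is described only through the approximate crease in Theorem~\ref{thm:ML}(ii). Models with several slow gates, such as Hodgkin--Huxley with fast sodium activation, are covered only when their Hamiltonian has the form \eqref{H} and (H1)--(H4) hold. For $m>1$ these hypotheses include the smoothness of $U$ in the well, which has to be checked for each model.

\appendix
\section{Characteristics in the well}\label{app:outer}
We use Fenichel's theorem \cite{Fenichel,Jones} in the following form. Suppose that a smooth family of vector fields has, at $\delta=0$, a normally hyperbolic manifold of fixed points. Then any compact piece of it perturbs to a locally invariant manifold, which contains every orbit that stays near that piece for all time. The perturbed manifold has local stable and unstable manifolds, with invariant foliations by exponentially contracting and expanding fibers. For every $k$, these objects are $C^k$ jointly in the base point and in small $\delta$.

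\begin{proof}[Proof of Lemma~\ref{lem:outer}]
The set $\cM_0=\{v=v_-(w),\,p_v=0\}$ consists of fixed points of the flow of $H$, with normal eigenvalues $\pm F_v\ne0$. It is symplectic, with canonical coordinates $(w,p_w)$. The flow on its perturbation $\cM_\delta$ is therefore generated by the restriction of $\cH$. Since $H$ and $dH$ vanish on $\cM_0$, this restriction is $\delta h+O(\delta^2)$. In the slow time $\delta t$, the flow on $\cM_\delta$ is thus a regular perturbation of the Hamiltonian flow of $h(v_-(w),w,p_w)$.

By (H3), the graph $p_w=\nabla U$ is invariant for this reduced flow. Differentiating $h(x,\nabla U)=0$ at $w_A$ gives $G(x_A)=0$, so $(x_A,0)$ is fixed for every $\delta$. On the graph, strict convexity gives $\dot U=\nabla U\cdot\nabla_qh(x,\nabla U)\ge c|\nabla U|^2$. The part of the resting branch in $\overline\Omega$ is compact, because $x_B$ is an isolated zero of $V_v$ in $\overline\Omega$. It has $U=B$ on its boundary, and its only critical point is the nondegenerate minimum $w_A$. So $w_A$ is a hyperbolic source on the graph, and in backward time it attracts a neighborhood of that compact part. The other $m$ eigenvalues of the reduced flow are the negatives of those on the graph. Hence the fixed point is hyperbolic and the graph is its unstable manifold. Both facts persist in $\cM_\delta$, with $C^k$ dependence on $\delta$.

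The unstable fibers over the perturbed graph form an open piece of $\Lambda$. At $\delta=0$ they make up the graph of $\nabla V$ over $O_1$. Indeed, that graph is invariant by (H1), and its flow $\dot v=D(x,V_v)V_v$ converges backward to $\cM_0$. Any compact part of it is reached from the local fibers in bounded time, so it perturbs to a graph with $C^k$ dependence on $\delta$. By \eqref{S}, the perturbed graph is the gradient of $V_\delta=S$.

Finally, after a bounded time the backward flow is a skew product near $\cM_\delta$. The base flow converges in slow time to a hyperbolic sink, so it is uniformly Lipschitz. The fiber coordinate contracts at a uniform rate and depends on the base in a Lipschitz way. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
An initial segment of a minimizing path is minimizing, so $\cK$ is backward invariant. The Lagrangian is now finite, smooth, strictly convex and superlinear, and so $W$ is locally Lipschitz. We use three standard facts about such autonomous Lagrangians \cite{CV}. Paths in a compact set, with bounded action on a bounded time interval, have uniformly convergent subsequences. The action is lower semicontinuous. Minimizers are projections of characteristics.

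Fix a small $\theta_0>0$, so that $W=V_\delta$ near $\{W\le\theta_0\}$. It suffices to treat $x$ with $\theta_0<W(x)<\theta$. Take paths $x_j$ from $x_A$ to $x$ whose actions tend to $W(x)$. Extend them by $x_A$ into the past, and shift time so that they first reach $\{W=\theta_0\}$ at $t=0$.

On $\cK\cap\{S\ge\theta_0\}$ the rate $\dot S$ is bounded below, so there is a $T_*$ such that no orbit spends time $T_*$ in this set. Let $\mathcal C$ be a compact neighborhood of $\pi\cK$. Let $t_j$ be the smallest of $T_*$, the final time of $x_j$, and the first time at which $x_j$ meets $\partial\mathcal C$. Along a subsequence, $t_j\to t_*$ and the paths converge on $[-1,t_*]$.

On every subinterval, the action of $x_j$ exceeds the increment of $W$ by $o(1)$. The limit path therefore has action equal to the increment of $W$, and so it is the projection of a characteristic. For $t\le0$, equality in \eqref{sub} shows that its momentum is $\nabla V_\delta$. The characteristic thus lies in $\Lambda$, and hence in $\cK$. It follows that $t_*<T_*$ and that the endpoint is not on $\partial\mathcal C$. So $t_j$ is the final time of $x_j$ for large $j$, and $x\in\pi\cK$.
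\end{proof}

\section{Passage through the bottleneck}\label{app:scale}
The following estimate is in the spirit of the exchange lemma \cite{Jones}.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $T=T(\sigma)$, which is of order $|\log\sigma|$. Write $\gamma=(\bar a(t),0,\bar z(t))$ in the coordinates of \eqref{normal}. For $0\le t\le T$ we have $\sigma\le\bar a\le a_0e^{-t/2}$ and $\bar z=O(\ell(1+t))$. Substitute
\[
a=\bar a\hat a,\qquad b=\sigma^2\hat b/\bar a,\qquad z=\bar z+\sigma\hat z .
\]
With $\bar\alpha$ denoting the value of $\alpha$ on $\gamma$, equation \eqref{normal} becomes
\[
\dot{\hat a}=-(\alpha-\bar\alpha)\hat a,\qquad
\dot{\hat b}=(\beta-\bar\alpha)\hat b,\qquad
\dot{\hat z}=\nu\left[f(\bar z+\sigma\hat z,\ell)-f(\bar z,\ell)\right]+\sigma\hat a\hat b\tilde f .
\]
By \eqref{b0}, the orbit with parameter $\eta=\sigma Q$ has initial data
\[
\hat a=1,\qquad \hat b=a_0\nu\,Q\cdot b_1(0,0)+O(\sigma),\qquad \hat z=(Q,Q)+O(\sigma).
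\]

Compare this with the truncated system in which $\alpha$ and $\beta$ are evaluated at $(\bar a\hat a,0,\bar z,\ell)$ and $\dot{\hat z}=0$. Since $\sigma^2/\bar a\le\sigma$, the two vector fields differ by $O(\sigma)$ in $C^7$ on bounded sets. The truncated field is $O(\bar a+\ell(1+t))$ in $C^7$, and the integral of this bound over $[0,T]$ is bounded uniformly. In the truncated system $\hat a$ stays equal to one, and $\hat b$ is multiplied by a bounded factor independent of $Q$. Apply Gronwall's inequality to the solutions and to their derivatives in $Q$. At time $T$ we obtain
\begin{equation}\label{atT}
\sigma^{-1}(a,b,z-\bar z)=(1,\ \mathbf j\cdot Q,\ Q,\ Q)+O(\sigma T)\quad\text{in }C^6,
\end{equation}
for some bounded vector $\mathbf j$.

Now center the coordinates $(\xi,y;p,q)$ at $(\bar x(\sigma),0)$, divide them by $\sigma$, and call the result $(X',Y';P',Q')$. The center is $O(\sigma T)$ from the origin. Hence the left side of \eqref{atT} equals $(P',X'+P',Y',Q')+O(\sigma T)$.

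At the center, $\cH$ and $\nabla_x\cH$ vanish. The gradient $\nabla_\vp\cH$ is the deterministic velocity. This is tangent to $\cN$, whose slope there is $O(\sigma T)$, so it equals $\ell[(0,\ve)+O(\sigma T)]$. With \eqref{quad}, this gives
\begin{equation}\label{Hscaled}
\sigma^{-2}\cH=P'(P'+X')+\nu\,\ve\cdot Q'+O(\sigma T)
\end{equation}
in $C^8$ on bounded sets. Since $\cH=0$ on $\Lambda$, substitution of \eqref{atT} shows that $\mathbf j=-\nu\ve+O(\sigma T)$. This is \eqref{chart} at $P=1$.

For other $P$, flow for the bounded time $T(\sigma P)-T(\sigma)=-\log P+O(\sigma T)$. The main term of \eqref{Hscaled} multiplies $P'$ by $e^{-t}$ and $X'+P'$ by $e^t$. It adds $\nu t\ve$ to $Y'$ and fixes $Q'$. This proves \eqref{chart}.

Finally, \eqref{Bdelta} and Taylor expansion of $E$ at $\bar x(\sigma)$ give $B_\delta-S(\gamma(T))=\sigma^2(\frac12+O(\sigma T))$. This is \eqref{chartS} at $(P,Q)=(1,0)$. On the main term of \eqref{chart},
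\[
P'\,dX'+Q'\cdot dY'=d\left(-\tfrac12P^2-\nu\,\ve\cdot Q+\tfrac12|Q|^2\right),
\]
so \eqref{chartS} follows from \eqref{S}.
\end{proof}

\section{The Morris--Lecar landscape}\label{app:ML}
We prove the first assertion and part (i) of Theorem~\ref{thm:ML}.

\emph{The fast Hamiltonian.} The function $H$ is the sum of an affine function of $p$ and
$\frac N2[(pf_\Na/N-1+a_\Na)^2+4a_\Na]^{1/2}$, so $\partial_p^2H>0$. Both $g$ and $g+f_\Na$ are decreasing affine functions of $v$. By (M1), for each $w$ the set $\{g<0<g+f_\Na\}$ is an interval inside $(v_\K,v_\Na)$. It contains all zeros of $F$, and on it
\[
p_*=\frac{N(1+a_\Na)F}{g\,(g+f_\Na)} .
\]
At $p=p_*$ the matrix in \eqref{HML} has diagonal entries $g/(g+f_\Na)$ and $a_\Na(g+f_\Na)/g$. Its determinant is zero and its trace is negative, so $H(x,p_*)=0$. Since $p_*$ vanishes exactly where $F$ does, (H1) holds. The formula also shows that $V_{vv}>0$ on the branch $v_-$ and $V_{vv}<0$ on the branch $v_0$. Moreover $V$ diverges logarithmically to $+\infty$ at both ends of the interval.

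\emph{The minimum of $\Phi$.} Substitution shows that $h(x,U')=0$ on the branch $v_-$. Since $v_-$ is decreasing and $a_\K/b_\K$ is increasing, $U'$ has the sign of $w-w_A$. Also
\[
\partial_wp_*=-Nf_\K\left[a_\Na g^{-2}+(g+f_\Na)^{-2}\right]>0,
\]
so $\Delta'=\int_{v_-}^{v_0}\partial_wp_*\,dv>0$. Thus $\Phi'>0$ for $w\ge w_A$. If $w_1>0$, then $\Delta'\to0$ as $w\downarrow w_1$, while $U'$ has a negative limit. If $w_1\le0$, then $\Delta'$ stays bounded as $w\downarrow0$, while $U'\to-\infty$. In both cases all minimizers of $\Phi$ lie in $(\max\{w_1,0\},w_A)$.

Write $U=sU_1$ with $s=1/\varphi$. A degenerate critical point of $\Phi$ in this interval occurs only if $s$ is a critical value of the analytic function $-\Delta'/U_1'$. There are at most countably many such values. The concave function $s\mapsto\min(sU_1+\Delta)$ is differentiable outside a countable set. Where it is differentiable, all minimizers have the same value of $U_1$, and so they coincide. This proves the assertion about $w_B$.

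Since $w_B<w_A$, and $v_B$ exceeds the resting voltage, we have $G(x_B)>0$. This is (H4).

\emph{The well.} On the middle branch $V>B$, except at $x_B$. On the vertical line above the upper fold, $V$ is increasing in $w$ wherever it is defined, so it exceeds $B$ there too. If $w_1\ge0$, then $V\ge U(w_1)=\Phi(w_1)>B$ at height $w_1$ to the left of the lower fold. So $\Omega$ lies to the left of the middle branch and its vertical continuation, and it stays away from the folds. By the logarithmic divergence of $V$, it also stays away from the zeros of $g$ and $g+f_\Na$.

If $\overline\Omega$ does not touch $w=0$ or $w=1$, then (H2) and (H3) hold on $0<w<1$, and Theorems~\ref{thm:cusp} and~\ref{thm:neck} apply. Allowing paths to touch these lines changes nothing, because such paths must first leave a neighborhood of $\overline\Omega$, and Theorem~\ref{thm:neck} applies to them up to that time.

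\emph{Wells that touch the boundary.} Suppose that $\overline\Omega$ touches $w=0$, so that $w_1<0$. Add $\chi_1(w)(\cosh\varphi q-1)$ to $h$, where $\chi_1\ge0$ is positive at $w=0$ and is supported in a thin layer around it. The drift is unchanged, and $h$ is now strictly convex and coercive also for slightly negative $w$. In that negative range, interpolate convexly from $h$ to $Gq+c_0q^2$, with $c_0$ very small.

Define $U'$ as the nonzero root of the new $h$ on the branch $v_-$. It is smooth and negative in the layer, and for small $c_0$ the new $U$ exceeds $B$ before the layer ends. Since $\Phi(0)>B$, we still have $U+\Delta>B$ in the layer if the layer is thin. Treat $w=1$ in the same way. The extended model satisfies (H1)--(H4). Within $0\le w\le1$, its well lies in any prescribed neighborhood of $\overline\Omega$.

On $0\le w\le1$ the new Hamiltonian is at least the old one. Hence every lower bound on the new action holds for the old action. Upper bounds transfer as long as the paths used avoid the layers. This is clear for the deterministic pieces and for the pieces near $x_B$. It remains to check the backward characteristics on the graph of $\nabla V_\delta$ that start in the strip $w'<w<w''$.

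Choose the layers outside a slightly larger strip. A backward characteristic reaches a small neighborhood of the branch $v_-$ in bounded time, during which $w$ changes by $O(\delta)$, and it stays in that neighborhood. There $\dot w=\delta\,\partial_qh(x,\partial_wV_\delta)$ has the sign of $w-w_A$ on the edges of the larger strip. So the backward characteristic cannot leave that strip. The conclusions of both theorems therefore transfer to the original model as stated. \qed

\end{document}
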